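# Streaming Graphlet Sampling from Vertex Degrees Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

In Graphlet Sampling, the input is a graph $G$ with $n$ vertices and $m$ edges, and the output is a uniformly random connected induced subgraph on $k$ vertices. Bourreau, Bressan, Chan, Kuang and Sozio (NeurIPS 2024) gave a semi-streaming algorithm that, with $M=\Omega(n\log n)$ words of memory and after $O(\log n)$ preprocessing passes, draws $Mk^{-O(k)}$ independent samples every $2k$ passes. Their proof and its later refinement both rest on an approximate degree-dominating order of the vertices. We give a short, self-contained proof of their guarantees that needs no such order. Our preprocessing counts degrees in one pass. Our sampling phase takes $k$ passes and time $O(mk\log n)$, and never computes an acceptance probability. Uniformity follows from a cancellation, and the success rate from counting stars.

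## 1 Introduction

Drawing small random subgraphs is a standard way to summarize the local structure of a large graph. Fix a simple graph $G=(V,E)$ with $n$ vertices and $m$ edges, and an integer $k\ge3$. We call $G[S]$ a *$k$-graphlet* if $|S|=k$ and $G[S]$ is connected. Graphlet Sampling is the task of drawing a $k$-graphlet exactly uniformly. We study it in the *semi-streaming* model, where the memory can hold the vertices but not the edges, and the edges are read in sequential passes.

The known streaming solutions [BBC+24, BCKS26] descend from Bressan's algorithm UGS [Bre23]. UGS orders $V$ by repeatedly removing a vertex of maximum degree, which gives a *degree-dominating* (DD) order. It puts each graphlet in the bucket of its first vertex. The order ensures that rejection sampling succeeds with probability $k^{-O(k)}$ *within every nonempty bucket*. Implementing this on a stream requires one to:

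- approximate the DD order;
- identify the empty buckets;
- obtain degrees and random neighbors in many different suffixes of the order at once;
- compute the probability with which each candidate graphlet was generated.

Our observation is that a guarantee for every bucket is unnecessary, since only the overall success probability matters. We root each graphlet at its vertex of largest degree *in $G$ itself*, and we pick a root $v$ with probability proportional to $d_v^{k-1}$, where $d_v$ is the degree of $v$. Some roots are then useless. For example, a vertex whose neighbors all have larger degree is the root of no graphlet, however large its weight. But the $\binom{d_v}{k-1}$ stars centered at that vertex still span graphlets, which can be sampled from other roots. Summed over all vertices, the stars pay for all the weight. Together with a growth rule whose probabilities cancel, this removes all four tasks.

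### 1.1 Contributions

**A simpler proof of the streaming guarantees.** We describe an algorithm, DEG-UGS, and prove the following.

**Theorem 1.1.** *Let $k\ge3$ and $kn\le M\le m$. In the semi-streaming model, DEG-UGS uses $O(M)$ words of memory and has these properties.*

1. *Preprocessing is deterministic, and takes one pass and time $O(m+nk^2)$.*
2. *Each run of the sampling phase takes $k$ passes and time $O(mk\log n)$. It returns a random number $X$ of $k$-graphlets which, conditionally on $X$, are independent and exactly uniform. Different runs are independent.*
3. *With probability at least $1-e^{-\sqrt M/4}$, we have $X\ge\lfloor Mk^{-6k}\rfloor$.*

This gives every guarantee of the main theorem of [BBC+24], with DEG-UGS in place of their algorithm STREAM-UGS. That theorem assumes $k=o(\log n)$ and a budget of $M$ words with $M=\Omega(n\log n)$ and $M=o(m)$. To respect the budget, apply Theorem 1.1 with $M'=\lfloor M/C\rfloor$ for a large constant $C$. For large $n$ we have $kn\le M'\le m$. The failure probability is then $e^{-\Omega(\sqrt n)}$, the constant $C$ is absorbed in $k^{-O(k)}$, and surplus samples can be discarded. The bounds compare as follows.

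| | [BBC+24, Theorem 1.1] | Theorem 1.1 |
|---|---|---|
| Preprocessing passes | $p=O(\log n)$ w.h.p. | $1$ |
| Preprocessing time | $O(pm+nk^2\log k)$ | $O(m+nk^2)$ |
| Sampling passes | $2k$ | $k$ |
| Sampling time | $O(n2^k\log n+mk\log n)$ | $O(mk\log n)$ |
| Samples per run, w.h.p. | $\Theta(Mk^{-O(k)})$ | $\Theta(Mk^{-O(k)})$ |

In both columns the number of samples is understood to be rounded down. Neither analysis promises a sample in every run once the factor $k^{O(k)}$ exceeds $M$.

**Constantly many passes in linear memory.** As noted in [BCKS26], the known lower bounds leave open whether $O(1)$ passes suffice with $O(n)$ or $O(n\log n)$ memory. For fixed $k$, taking $M=kn$ in Theorem 1.1 yields $\Omega(n)$ uniform graphlets with $O(n)$ words and $k+1$ passes in total.

### 1.2 Related Work

Choosing a root by a $(k-1)$-th power of a degree, growing a set from it, and then rejecting is the scheme of UGS [Bre23]. That paper also bounds the number of graphlets containing a vertex from below by counting stars, and from above by $(k-1)!\Delta^{k-1}$, where $\Delta$ is the maximum degree (Lemma 24 of the arXiv version). These two counts underlie our Lemmas 3.2 and 3.1, respectively. UGS applies them to each suffix of the DD order, whereas we stay in $G$ and sum over all vertices.

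The closest works are [BBC+24] and [BCKS26]. The first approximates the DD order by peeling and random partitioning. The second gives a simpler construction of the order by edge subsampling, and accelerates it to $O(1/c)$ passes with $\tilde O(n^{1+c})$ memory. For uniform sampling it relies on [BBC+24] for the remaining steps.

Our other ingredients also have precedents. The role of $\sum_v d_v^{k-1}$ is suggested by Sidorenko's inequality [Sid94] (see also [JK22]), by which this sum bounds the number of homomorphisms into $G$ from any connected $k$-vertex graph. Vertices are drawn according to a power of their degree in [BER21], in order to sample stars. Drawing a neighbor index from a padded range, and failing when it overshoots, is a standard device [Olk93, ER18]. It is combined in [FGP20] with canonical representations based on the ordinary degree order, to sample copies of a fixed pattern. Answering a round of neighbor and adjacency queries in one pass appears in [FP22], and batching queries in sorted tables appears in [BBC+24].

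What we add is the observation that these tools give uniform graphlets without any DD order. None of the results above is assumed in our proofs.

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$ and take $V=[n]$. The degree $d_v$ always refers to the whole graph $G$. The *$j$-th neighbor* of $v$ is the other endpoint of the $j$-th edge of the stream that contains $v$. It exists if and only if $j\le d_v$. We let $N$ be the number of $k$-graphlets of $G$. The hypotheses $k\ge3$ and $kn\le M\le m$ hold throughout, and they imply $k<n$.

A graphlet can be grown in many ways, and we single out one of them.

**Definition 2.1 (Code).** *Let $G[S]$ be a $k$-graphlet. Its* root *$u_1$ is the vertex of $S$ with the largest degree in $G$, with ties broken by smallest label. Run breadth-first search on $G[S]$ from $u_1$, scanning neighbors by increasing label. Let $u_1,\dots,u_k$ be the order of discovery, and for $i\ge2$ let $u_{b_i}$ be the parent of $u_i$, so that $b_i\in[i-1]$. Then*
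$$\operatorname{code}(S)=(u_1,\dots,u_k;\,b_2,\dots,b_k).$$

**Computational model.** We use the model of [BBC+24]. The edges form a list in arbitrary order, and a pass reads this list once. The machine is a RAM with words of $\Theta(\log n)$ bits. It can draw a uniform element of $[c]$ in constant time for $c\le\operatorname{poly}(n)$. We charge for arithmetic on longer integers word by word.

**Concentration.** The only outside result we need is the Chernoff bound: if $X$ is binomial with mean $\mu$, then $\Pr(X\le\mu/2)\le e^{-\mu/8}$ [MU05, Theorem 4.5].

## 3 A Degree-Based Graphlet Sampling Algorithm

We describe the two phases of DEG-UGS and then state three lemmas about them. The lemmas are proved in Appendix A and combined in Appendix B.

**Preprocessing.** This phase is run once.

- **P1** Count all degrees in one pass.
- **P2** Store the prefix sums $Z_v=\sum_{u\le v}d_u^{k-1}$ for $v=0,\dots,n$. Let $Z=Z_n$, and let $R$ be the power of two with $Z\le R<2Z$.

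Rounding $Z$ up to $R$ lets us draw a root exactly from a fixed number of random bits.

**Sampling.** This phase runs $Q=\lceil M/k^2\rceil$ independent trials and lists the outputs of the successful ones, in trial order. One trial is as follows.

- **S1** Draw $r\in[R]$ uniformly. Fail if $r>Z$. Otherwise let $v_1$ be the vertex $v$ with $Z_{v-1}<r\le Z_v$.
- **S2** For $i=2,\dots,k$, draw $(a_i,j_i)\in[i-1]\times[d_{v_1}]$ uniformly, and let $v_i$ be the $j_i$-th neighbor of $v_{a_i}$. Fail if that neighbor does not exist or is one of $v_1,\dots,v_{i-1}$.
- **S3** Let $S=\{v_1,\dots,v_k\}$ and retrieve $G[S]$, which is connected by construction. Return $G[S]$ if $(v_1,\dots,v_k;\,a_2,\dots,a_k)=\operatorname{code}(S)$. Otherwise fail.

### 3.1 Sampling One Graphlet Uniformly

In S2 the range of $j_i$ is set by the degree of the root, whichever vertex is being extended. This range is large enough to follow a code, because the root has the largest degree in its graphlet. The resulting $k-1$ factors $1/d_{v_1}$ cancel the weight of the root.

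**Lemma 3.1.** *A trial returns each $k$-graphlet of $G$ with probability exactly $\dfrac{1}{(k-1)!\,R}$.*

### 3.2 Bounding the Success Probability

By Lemma 3.1, a trial succeeds with probability $N/((k-1)!\,R)$, so we need to compare $N$ with $Z$. It is enough to count the graphlets that are spanned by a star.

**Lemma 3.2.** *The number of $k$-graphlets satisfies $N\ge Z/(2k^k)$.*

### 3.3 Running the Trials in Parallel

A trial accesses the edges in $k$ rounds. In each of the first $k-1$ it asks for one neighbor, and in the last it asks which pairs of $S$ are edges. All these queries concern the same graph $G$, so one sorted table per pass serves every trial.

**Lemma 3.3.** *With $O(M)$ words of memory, preprocessing can be done in one pass and time $O(m+nk^2)$, and all $Q$ trials in $k$ passes and time $O(mk\log n)$.*

## 4 Conclusion and Future Work

The vertex degrees are all that a semi-streaming algorithm must learn before it can sample graphlets uniformly. Our argument bypasses DD orders, so it says nothing about how many passes are needed to compute one. It would be interesting to know whether the $k$ sampling passes can be reduced substantially in near-linear memory, and whether the loss of $k^{O(k)}$ can be replaced by $2^{O(k)}$.

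## References

[BBC+24] Yann Bourreau, Marco Bressan, T-H. Hubert Chan, Qipeng Kuang, and Mauro Sozio. Efficient streaming algorithms for graphlet sampling. In *Proc. of NeurIPS*, 2024.

[BCKS26] Marco Bressan, T-H. Hubert Chan, Qipeng Kuang, and Mauro Sozio. An efficient streaming algorithm for approximating graphlet distributions. arXiv:2604.25400, 2026.

[BER21] Amartya Shankha Biswas, Talya Eden, and Ronitt Rubinfeld. Towards a decomposition-optimal algorithm for counting and sampling arbitrary motifs in sublinear time. In *Proc. of APPROX/RANDOM*, 2021. arXiv:2107.06582.

[Bre23] Marco Bressan. Efficient and near-optimal algorithms for sampling small connected subgraphs. *ACM Trans. Algorithms*, 19(3), 2023. arXiv:2007.12102.

[ER18] Talya Eden and Will Rosenbaum. On sampling edges almost uniformly. In *Proc. of SOSA*, 2018.

[FGP20] Hendrik Fichtenberger, Mingze Gao, and Pan Peng. Sampling arbitrary subgraphs exactly uniformly in sublinear time. In *Proc. of ICALP*, 2020. arXiv:2005.01861.

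[FP22] Hendrik Fichtenberger and Pan Peng. Approximately counting subgraphs in data streams. In *Proc. of ACM PODS*, 2022. arXiv:2203.14225.

[JK22] Svante Janson and Valentas Kurauskas. A note on estimating global subgraph counts by sampling. arXiv:2210.11336, 2022.

[MU05] Michael Mitzenmacher and Eli Upfal. *Probability and Computing*. Cambridge University Press, 2005.

[Olk93] Frank Olken. *Random Sampling from Databases*. PhD thesis, University of California, Berkeley, 1993.

[Sid94] Alexander Sidorenko. A partially ordered set of functionals corresponding to graphs. *Discrete Mathematics*, 131:263–277, 1994.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Fix a $k$-graphlet $G[S]$ with code $(u_1,\dots,u_k;\,b_2,\dots,b_k)$, and put $d=d_{u_1}$. By S3, the trial returns $G[S]$ if and only if it generates this code.

Step S1 gives $v_1=u_1$ with probability $d^{k-1}/R$. Let $i\ge2$, and suppose the trial agrees with the code up to index $i-1$. The vertex $u_i$ is the $j$-th neighbor of $u_{b_i}$ for exactly one $j$, and $j\le d_{u_{b_i}}\le d$ by the choice of the root. Hence exactly one of the $(i-1)d$ equally likely pairs $(a_i,j_i)$, namely $(b_i,j)$, extends the agreement to index $i$. The probability of returning $G[S]$ is therefore
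$$\frac{d^{k-1}}{R}\prod_{i=2}^{k}\frac1{(i-1)d}=\frac1{(k-1)!\,R}.\qquad\square$$

### A.2 Proof of Lemma 3.2

A vertex $v$ together with any $k-1$ of its neighbors induces a $k$-graphlet. Each graphlet arises in this way at most $k$ times, once for each choice of $v$ in it. Moreover,
$$\binom{d_v}{k-1}\ge\Big(\frac{d_v}{k}\Big)^{k-1}-1.$$
Indeed, the right side is negative if $d_v<k$, and otherwise we use $\binom ab\ge(a/b)^b$ for $a\ge b\ge1$. Summing over $v$ gives
$$kN\ \ge\ \sum_{v\in V}\binom{d_v}{k-1}\ \ge\ \frac{Z}{k^{k-1}}-n.$$
The average degree is $2m/n\ge2k$, so by convexity $Z\ge n(2k)^{k-1}\ge2nk^{k-1}$. Thus $n\le Z/(2k^{k-1})$, and $kN\ge Z/(2k^{k-1})$. $\square$

### A.3 Proof of Lemma 3.3

**Preprocessing.** Step P1 takes one pass and time $O(m)$. Since $Z\le n^k$, every number in P2 occupies $O(k)$ words. Repeated multiplication by $d_v$ computes $d_v^{k-1}$ in time $O(k^2)$. So P2 takes time $O(nk^2)$ and $O(kn)=O(M)$ words.

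**Local work of the trials.** Since $k^2\le kn\le M$, we have $k^2Q\le2M\le2m$. Step S1 draws $O(k\log n)$ random bits and makes a binary search among numbers of $O(k)$ words, in time $O(k\log n)$. The draws in S2 take time $O(k)$. The tests for repeated vertices, and the computation of $\operatorname{code}(S)$ from the adjacency matrix of $G[S]$, take time $O(k^2)$. Each trial stores $O(k^2)$ words. Over all trials this is $O(m\log n)$ time and $O(M)$ words.

**Passes.** Before each pass, collect the current queries of the surviving trials in a table, sort it, and remove duplicates. All lookups use binary search.

- *Pass $i-1$, for $i=2,\dots,k$.* The table holds the pairs $(v_{a_i},j_i)$. Set a counter $c_x=0$ for each $x\in V$. When an edge $\{x,y\}$ arrives, increment $c_x$ and, if $(x,c_x)$ is in the table, record $y$ there. Do the same with $x$ and $y$ exchanged. At the end, entry $(x,j)$ holds the $j$-th neighbor of $x$, and it is blank if there is none.
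- *Pass $k$.* The table holds the $\binom k2$ unordered vertex pairs of each surviving trial. Mark every arriving edge that is in the table.

After the pass, each trial looks up its answers. A table has at most $k^2Q\le2M\le2m\le n^2$ entries, so it occupies $O(M)$ words. Resetting the counters, sorting, and making the $O(m)$ lookups take time $O(m\log n)$ per pass. The total over the $k$ passes is $O(mk\log n)$. $\square$

## B Proof of Theorem 1.1

Lemma 3.3 gives the bounds on memory, passes and time.

Preprocessing is deterministic, and the answer to a query depends only on that query and the stream. Hence all trials, within one run or across runs, are independent. By Lemma 3.1, the output of a trial is uniform conditionally on its success. The outputs are therefore independent and uniform conditionally on the set of successful trials, and so also conditionally on $X$.

By Lemmas 3.1 and 3.2, and since $R<2Z$, a trial succeeds with probability
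$$\rho=\frac{N}{(k-1)!\,R}\ \ge\ \frac1{4\,(k-1)!\,k^k}\ \ge\ k^{-2k},$$
where we used $4(k-1)!\le4k^{k-2}\le k^k$. So $X$ is binomial with mean
$$\mu=Q\rho\ \ge\ Mk^{-2k-2}\ \ge\ 2Mk^{-3k}.$$

If $M<k^{6k}$, then $\lfloor Mk^{-6k}\rfloor=0$ and item 3 is trivial. Otherwise $k^{3k}\le\sqrt M$, so $\mu\ge2\sqrt M$, and the Chernoff bound gives
$$\Pr\big(X<Mk^{-6k}\big)\ \le\ \Pr(X\le\mu/2)\ \le\ e^{-\mu/8}\ \le\ e^{-\sqrt M/4}.\qquad\square$$
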